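# A Discrepancy Law for Adaptation-Safe Exploitation after a Public Deal

Claude

*Autonomous unpublished manuscript*

## Abstract

OX-Search (Ge et al., 2024) exploits an opponent without becoming more exploitable than a blueprint, and it reads only the subgame that play has reached. We determine how many subgames a search must read to compete with the best adaptation-safe strategy. We consider two-player zero-sum games with unit payoff range, in which a public chance event selects a subgame with $k$ opponent infosets at its top. The search knows the blueprint's counterfactual values and learns anything else about a subgame only by reading it. Suppose that refining all subgames together could lower exploitability by $\delta$. For large $k$ and small $\delta,\varepsilon$, the worst-case number of subgames needed to stay exactly safe and come within $\varepsilon$ of the best safe gain is $\Theta(N(k,\delta)/\varepsilon^2)$, where

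$$
N(k,\delta)=\begin{cases}\sqrt k/\delta, & k\delta^2\le 1,\\ \log(ek\delta^2)/\delta^2, & k\delta^2\ge 1.\end{cases}
$$

This function inverts Spencer's discrepancy bound. With fewer than a small multiple of $N(k,\delta)$ subgames, every exactly safe method must, on some game, play the blueprint with probability $1-2^{-\Omega(\min\{k,\delta^{-2}\})}$, although a constant safe gain is available. If exploitability may rise by a small $\eta$, the tight bound holds with $\delta+\eta$ in place of $\delta$.

## 1. Introduction

A player who cannot compute an equilibrium uses an exploitable blueprint. Ge et al. (2024) therefore call an exploitation method *adaptation safe* if its output is no more exploitable than that blueprint. Their OX-Search achieves this in real time by forbidding any increase in the opponent's value at any infoset at the top of the reached subgame.

Adaptation safety permits much more. When chance selects the subgame, a concession to the opponent after one public card can be repaid after another. OX-Search cannot make such trades, since it never sees the other subgame. Solving all subgames together finds every trade, but gives up the purpose of real-time search. How far OX-Search can be improved thus depends on how much more of the game one is willing to read.

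We determine this dependence, up to absolute constants, for games with one public deal. As in the analysis of OX-Search, the opponent model predicts play before the subgame, and the opponent best responds inside it. Our contributions are as follows.

- **A threshold for exploitation.** A method that is always adaptation safe and reads at most $cN(k,\delta)$ subgames can be forced to play the blueprint almost always, whatever its computing power (Theorem 4.5).

- **A tight lower bound.** Coming within $\varepsilon$ of the best strategy with excess exploitability $\eta$ requires $\Omega(N(k,\delta+\eta)/\varepsilon^2)$ subgames (Theorem 4.6). Both lower bounds assume that $k$ is above, and the other parameters are below, absolute constants.

- **A matching method with exact safety.** Pooled OX-Search solves the reached subgame jointly with randomly sampled ones. It meets its safety requirement exactly at every sample size and attains the lower bound (Theorem 4.7).

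- **A discrepancy bound for random samples.** Slightly changing the weights of an i.i.d. sample of bounded vectors reduces its error to Spencer's rate, with no extra logarithm (Lemma 4.8). This is why the cost eventually grows like $1/\delta$, where the usual concentration argument gives $1/\delta^2$.

## 2. Related Works

### 2.1. Real-time Search and Opponent Exploitation

Resolving (Burch et al., 2014) and Maxmargin (Moravčík et al., 2016) protect the opponent's blueprint values one subgame at a time. Brown & Sandholm (2017) show that the right strategy in a subgame can depend on unreached subgames, and they share among subgames the slack left by opponent mistakes. Our results quantify this dependence.

Our benchmark is the best response under an exploitability budget (McCracken & Bowling, 2004; Johanson et al., 2007). Liu et al. (2022), Milec et al. (2021) and Ge et al. (2024) bring safe exploitation into real-time search. Li & Huang (2026) certify an exploiting strategy by a best response over the full tree. We know of no published bound on the number of subgames needed to approach the benchmark.

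### 2.2. Sampling and Discrepancy

Hiding the true input among independent copies, so that a constraint holds exactly in expectation, is the idea behind replica–surrogate matching (Hartline et al., 2011). We borrow it to prove safety. Our hard games combine a Kashin-type embedding (Kashin, 1977) with hypercube constraints of the kind used for online linear programming (Agrawal et al., 2014).

Spencer (1985) shows that $t$ vectors in $[-1,1]^k$ have a signed sum of maximum norm $O(D_k(t))$, where

$$
D_k(t)=\sqrt{t\log(ek/t)}\quad(t\le k),\qquad D_k(t)=\sqrt k\quad(t\ge k).
$$

Up to a constant factor, $N(k,\delta)$ solves $D_k(N)/N=\delta$. Reis & Rothvoss (2022) use discrepancy to approximate a mean by chosen points, whereas ours are random.

The closest result to Lemma 4.8 is by Smirnov & Vershynin (2026), who replace a small fraction of a random sample. Their step for randomly signed vectors already has the scale $\sqrt k/\varepsilon$, and logarithms of the sample size enter when they pass to samples. The small-loss bounds of Sakaue (2026), applied on the simplex with gradients in $[-1,1]^k$, control a related dual quantity at scale $\sqrt k\log k$. Lemma 4.8 avoids both losses and covers both branches of $D_k$.

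Its proof uses Gaussian projection (Rothvoss, 2017), iterated truncation (Lyubarskii & Vershynin, 2010) and offset symmetrization (Liang et al., 2015). The step we add makes the truncated residual Gaussian again through the Maurey–Pisier inequality.

## 3. Notations and Background

Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. In asymptotic bounds, $c$ and $C$ denote positive absolute constants.

### 3.1. Deal Games

In a *deal game*, player 1, the opponent, privately chooses a *line* $i\in[k]$. Chance then publicly draws $j\in[m]$ from a distribution $q$, independently of $i$. Play continues in a finite perfect-recall subgame $S_j$, whose top infosets for player 1 are $I_j^1,\dots,I_j^k$. The game is zero-sum, and utilities lie in an interval of length 1.

Player 2 has a blueprint $\sigma$. A *refinement* $y=(y_j)$ specifies a realization plan for player 2 in each subgame. Write $CBV_1$ for player 1's counterfactual best response value. The *margin vector* of $y_j$ has coordinates

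$$
x_j(y_j)_i=CBV_1^{\sigma}(I_j^i)-CBV_1^{y_j}(I_j^i).
$$

Each coordinate lies in $[-1,1]$ and vanishes at the blueprint. It is concave in $y_j$, because a best response value is a maximum of linear functions. Put $X(y)=\sum_jq_jx_j(y_j)$.

### 3.2. Safety and Gain

Let $V_i=\sum_jq_jCBV_1^\sigma(I_j^i)$, and let $b_i=\max_{i'}V_{i'}-V_i\ge0$ be the slack of line $i$. A best response to $y$ earns $\max_i(V_i-X_i(y))$. Hence exploitability satisfies

$$
\exp(\sigma)-\exp(y)=\min_i\,\bigl(b_i+X_i(y)\bigr).\tag{1}
$$

We call $y$ *$\eta$-safe* if $\exp(y)\le\exp(\sigma)+\eta$. Adaptation safety is the case $\eta=0$.

An opponent model is a distribution $\hat p$ on lines. The *gain* of $y$ is $\langle\hat p,X(y)\rangle$, which is the OX-Search objective averaged over the deal. Let $\mathrm{OPT}_\eta$ be the largest gain of an $\eta$-safe refinement. The *removable exploitability* of the game is

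$$
\delta(G)=\max_y\,\bigl(\exp(\sigma)-\exp(y)\bigr).
$$

## 4. Limits of Subgame Exploitation

### 4.1. Definition of Probe Complexity

**Definition 4.1.** An *$n$-probe method* is given $q$, $\hat p$ and all the values $CBV_1^\sigma(I_j^i)$. On reaching $S_j$, it reads $S_j$ and at most $n-1$ other subgames, and outputs a plan for $S_j$. Reading a subgame reveals it completely. The method may be adaptive, may use private randomness, and has unlimited computing power. Its refinement consists of its expected output in each subgame.

OX-Search and Maxmargin are one-probe methods.

**Example 4.2.** Take two lines, two equally likely subgames, $b=0$ and $\hat p=(1,0)$. Each subgame has one alternative to the blueprint, with margins $(\frac12,-\frac14)$ in $S_1$ and $(-\frac14,\frac12)$ in $S_2$, and play then ends. OX-Search rejects both alternatives. Yet always playing the first, and playing the second half the time, gives $X=(\frac3{16},0)$. This is adaptation safe.

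Let $n^*(k,\delta,\eta,\varepsilon)$ be the least $n$ for which some $n$-probe method is $\eta$-safe on all deal games with $k$ lines, and gains at least $\mathrm{OPT}_\eta-\varepsilon$ on those with $\delta(G)\ge\delta$.

**Theorem 4.3.** *Let $k\ge257$ and $0<\varepsilon\le1/50$. Let $\delta,\eta\ge0$ satisfy $0<\delta+\eta\le2^{-9}$. Then*

$$
n^*(k,\delta,\eta,\varepsilon)=\Theta\!\left(\frac{N(k,\delta+\eta)}{\varepsilon^2}\right),
$$

*with absolute implied constants.*

This follows from Theorems 4.6 and 4.7 below. The answer does not depend on the number of subgames, and weakness in the blueprint substitutes one for one for permission to be unsafe.

For example, Theorem 4.6 of Ge et al. bounds the excess exploitability of their gadget game by $1/\beta$ in our normalization. For $\beta\ge\max\{\sqrt k,2^9\}$, using that allowance to within $\varepsilon$ of optimally on every deal game takes $\Theta(\beta\sqrt k/\varepsilon^2)$ probes.

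### 4.2. Hard Games

We need opponent lines that detect an imbalance in any of many directions.

**Lemma 4.4.** *Let $k\ge257$ and $0<\gamma\le2^{-9}$. There are integers $d,L\ge2$, a number $\kappa\in(0,\frac14]$ and a matrix $B\in\{\pm1\}^{(k-1)\times d}$ such that*

$$
\min_i(Bv)_i\le-\kappa\|v\|_1\quad\text{for all }v\in\mathbb R^d,\tag{2}
$$

*and*

$$
\Gamma:=\frac{\kappa}{16L}\ge2\gamma,\qquad dL\ge cN(k,\gamma),\qquad d\ge c\min\{k,\gamma^{-2}\}.
$$

Apply the lemma with $\gamma=\delta+\eta$. The hard games are built as follows.

1. The model puts all its mass on line $k$. The other lines are *guards*.
2. All subgames are equally likely. In each, player 2 takes one action without seeing the line, and play ends. The blueprint action, *stay*, pays 0 on every line. Thus $b=0$, and margins equal player 2's payoffs.
3. A fraction $1-1/L$ of the subgames are *spend* subgames. Their other action pays $\frac12$ on line $k$ and $-(\Gamma+\eta)L/(L-1)$ on every guard.
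4. The rest are *supply* subgames. Each of their other actions carries a vector $z\in\mathbb R^d$ with $\|z\|_1\le2$. It pays 0 on line $k$ and $\frac18(Bz+\kappa/2)$ on the guards.

All payoffs lie in $[-\frac12,\frac12]$. Supply actions pay for spending only if their vectors $z$ nearly cancel across subgames. Two choices of these vectors give the two lower bounds.

**Theorem 4.5.** *Let $k\ge257$ and $0<\delta\le2^{-9}$. Suppose an $n$-probe method is adaptation safe on all deal games with $k$ lines, and $n\le cN(k,\delta)$. Then on some such game with $\delta(G)\ge\delta$ and $\mathrm{OPT}_0\ge\frac14$, it departs from the blueprint with probability at most $2^{-d}$, where $d\ge\max\{2,c\min\{k,\delta^{-2}\}\}$. Its gain and its reduction of exploitability are both at most $2^{-d-1}$.*

Below the threshold, no choice of objective or gadget secures a fixed fraction of the best safe gain as $k$ and $1/\delta$ grow. The next bound holds even for methods that only have to be safe when $\delta(G)\ge\delta$.

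**Theorem 4.6.** *Take parameters as in Theorem 4.3. Suppose an $n$-probe method is $\eta$-safe and gains at least $\mathrm{OPT}_\eta-\varepsilon$ on every deal game with $k$ lines and $\delta(G)\ge\delta$. Then $n\ge cN(k,\delta+\eta)/\varepsilon^2$.*

For $\eta=0$, the bounds on gain also apply when the line is a privately dealt hand. Deal it uniformly, and let player 1 fold for payoff 0 before the public deal. The excess exploitability is then $\frac1k\sum_i\max\{0,-X_i\}$, so exactly the same refinements are safe. In this variant, gain is measured conditionally on reaching the deal, and $\delta(G)$ is replaced by $\max_y\min_iX_i(y)$.

### 4.3. Pooled OX-Search

On reaching $S_j$, *Pooled OX-Search* takes three steps.

1. Draw $n-1$ indices independently from $q$. Insert $j$ at a uniformly random position $T$, obtaining a pool $(j_1,\dots,j_n)$. Repeated indices are treated as separate copies.
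2. With $\bar x=\frac1n\sum_tx_{j_t}(y^t)$, solve
$$
\max_{y^1,\dots,y^n}\ \langle\hat p,\bar x\rangle\quad\text{subject to}\quad b+\bar x\ge-\eta.\tag{3}
$$
Break ties by a rule that depends on the pool but not on $T$.
3. Play $y^T$.

The blueprint is always feasible. For $b=0$ and $\eta=0$, program (3) is the OX-Search linear program applied just before a uniform deal over the pool.

**Theorem 4.7.** *Pooled OX-Search is $\eta$-safe on every deal game, for every $n\ge1$ and $\eta\ge0$. Suppose also that $\delta(G)\ge\delta\ge0$, $\ 0<\delta+\eta\le1$, $\ 0<\varepsilon\le1$ and $n\ge CN(k,\delta+\eta)/\varepsilon^2$. Then:*

*(a) Its gain is at least $\mathrm{OPT}_\eta-\varepsilon$.*

*(b) If $b=0$ and $\eta=0$, its gain against any true distribution $p\ge(1-\nu)\hat p$, with $0\le\nu\le1$, is at least $(1-\nu)(1-\varepsilon)\mathrm{OPT}_0$.*

*(c) If $\eta=0$ and the objective in (3) is replaced by $\min_i(b_i+\bar x_i)$, it lowers exploitability by at least $(1-\varepsilon)\delta$.*

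Part (b) keeps the robustness factor of Theorem 4.4 of Ge et al. and replaces their local margin with nearly the whole optimal safe gain. Part (c) gives a counterpart for ordinary safe subgame solving.

Safety follows from exchangeability. The gain bounds rest on the following lemma.

**Lemma 4.8.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $[-1,1]^k$ with mean $\mu$, and let $0<\varepsilon\le1$. Then*

$$
\mathbb E\min_{\omega\in[1-\varepsilon,1+\varepsilon]^n}\Bigl\|\frac1n\sum_t\omega_tZ_t-\mu\Bigr\|_\infty\le\frac{C\,D_k(\varepsilon^2n)}{\varepsilon n}.
$$

*In particular, for $\gamma\in(0,1]$ and an absolute constant $C'$, the left side is at most $\varepsilon\gamma$ whenever $n\ge C'N(k,\gamma)/\varepsilon^2$.*

The weights depend on the unknown mean, but the method never computes them. They only show that (3) has a good feasible point. A player can realize them, after rescaling, by mixing with the blueprint.

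## 5. Conclusion

For one public deal, Spencer's bound determines how much of the game a search must read to exploit safely. Below $cN(k,\delta)$ subgames, exact adaptation safety can prevent almost all exploitation. With $CN(k,\delta)/\varepsilon^2$ subgames, a pooled form of OX-Search is within $\varepsilon$ of optimal.

Two questions remain. (I) Our lower bounds allow no offline information about the subgames beyond blueprint values, and richer precomputed summaries can reduce the number of probes. The tradeoff is open. (II) Each probe reveals a whole subgame, and we have not determined the cost of pooling across several successive deals.

## A. Proofs

Throughout, $\zeta_t$ are independent uniform signs, and $g,g'$ are independent standard Gaussian vectors. We use four published facts.

**(F1) Contraction** (Meir & Zhang, 2003). For bounded real functions $a_t,\psi$ on a common index set and a $C_0$-Lipschitz function $\phi$,
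$$
\mathbb E\sup\Bigl[\sum_t\zeta_t\phi(a_t)+\psi\Bigr]\le\mathbb E\sup\Bigl[C_0\sum_t\zeta_ta_t+\psi\Bigr].
$$

**(F2) Slabs** (Šidák, 1967). The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

**(F3) Distance** (Talagrand, 1996). For closed $K$, we have $\mathbb E\,\mathrm{dist}(g,K)^2\le2\log(1/\Pr[g\in K])$. This is the transportation inequality applied to Gaussian measure conditioned on $K$.

**(F4) Maurey–Pisier** (Pisier, 1986). If $h:\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $J$ and $\mathbb Eh(g)=0$, then $\mathbb E\Phi(h(g))\le\mathbb E\Phi(\frac\pi2J(g)g')$ for every convex $\Phi$.

### A.1. Proof of Lemma 4.4

Set

$$
r=\Bigl\lfloor\min\Bigl\{\frac{k-1}{128},\frac1{(256\gamma)^2}\Bigr\}\Bigr\rfloor,\qquad \ell=\Bigl\lfloor\log_2\frac{k-1}{64r}\Bigr\rfloor,
$$

$$
d=r\ell,\qquad \kappa=\frac1{4\sqrt r},\qquad L=\Bigl\lfloor\frac1{128\gamma\sqrt r}\Bigr\rfloor.
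$$

Then $r\ge2$, $\ell\ge1$, $L\ge2$ and $\Gamma\ge2\gamma$. Also $r=\Theta(\min\{k,\gamma^{-2}\})$ and $\ell\ge c\log(ek/r)$. Hence $dL\ge\ell\sqrt r/(256\gamma)\ge cN(k,\gamma)$ in both branches of $N$.

Draw $R=64r$ independent uniform vectors $\xi_t\in\{\pm1\}^r$. Symmetrization and (F1) give

$$
\mathbb E\sup_{\|x\|_2=1}\Bigl[\mathbb E|\langle\xi_1,x\rangle|-\frac1R\sum_t|\langle\xi_t,x\rangle|\Bigr]\le\frac2R\,\mathbb E\Bigl\|\sum_t\zeta_t\xi_t\Bigr\|_2\le2\sqrt{\frac rR}=\frac14.
$$

For unit $x$, the variable $\langle\xi_1,x\rangle$ has second moment 1 and fourth moment at most 3. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3>1/2$. We can therefore fix the vectors so that $\frac1R\sum_t|\langle\xi_t,x\rangle|\ge\frac14\|x\|_2$ for all $x$.

Give $B$ the row $(s_1\xi_t,\dots,s_\ell\xi_t)$ for every $t\in[R]$ and $s\in\{\pm1\}^\ell$. These are $R2^\ell\le k-1$ rows, and we repeat rows to reach $k-1$. Split $v$ into blocks $v^1,\dots,v^\ell\in\mathbb R^r$. Then

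$$
-\min_i(Bv)_i=\max_t\sum_l|\langle\xi_t,v^l\rangle|\ge\frac14\sum_l\|v^l\|_2\ge\kappa\|v\|_1.\qquad\square
$$

### A.2. Properties of the Hard Games

For a refinement, let $w$ and $u$ be the probabilities of not staying, averaged over spend and supply subgames respectively. Let $v$ be the expected vector $z$ averaged over supply subgames, counting $z=0$ for stay. The gain is $(1-1/L)w/2$, and the guard margins are

$$
\frac1{8L}Bv+\Gamma u-(\Gamma+\eta)w.
$$

Since $\kappa/(8L)=2\Gamma$, equations (1) and (2) show that every $\eta$-safe refinement satisfies

$$
2\|v\|_1\le u-w+\frac\eta\Gamma(1-w).\tag{4}
$$

Call the game *balanced* if some choice of supply actions has $u=1$ and $v=0$. With that choice, $w=1$ is $\eta$-safe. With $w=\frac13$ instead, the guard margins are at least $\Gamma/2\ge\gamma$, because $\eta\le\Gamma/2$, and line $k$ has margin at least $\frac1{12}$. So every balanced game has

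$$
\mathrm{OPT}_\eta=\tfrac12(1-1/L)\ge\tfrac14,\qquad\delta(G)\ge\gamma\ge\delta.\tag{5}
$$

### A.3. Proof of Theorem 4.5

Take $\eta=0$ and $m=dL$. For each $a\in[d]$ there is one supply subgame, whose only action besides stay has $z=e_a-\frac1d\mathbf 1$. These vectors sum to zero, so (5) applies. We may assume $n\le m/16$.

*The method stays unless it has read more than $d/2$ supply subgames.* Suppose otherwise. Then there are $j$ and a set $Q\ni j$ containing at most $d/2$ supply subgames such that, with positive probability, the method started at $S_j$ reads exactly $Q$ and does not stay.

Form $G'$ by setting all payoffs outside $Q$ to zero. The initial information and the subgames in $Q$ are unchanged, so the same event has positive probability in $G'$. Define $u,w,v$ for the method's refinement in $G'$, counting every action outside $Q$ as stay. Then $u+w>0$. Moreover (4) holds, because the method is safe in $G'$.

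The coordinates of $v$ sum to zero, and at least $d/2$ of them equal $-u/d$. Hence $\|v\|_1\ge u$. Now (4) gives $2u\le u-w$, a contradiction.

*The method rarely reads that many.* Place the subgames in a uniformly random order, and pad the method so that it reads exactly $n$ distinct subgames. Whichever positions it chooses, the subgames it finds form a uniformly random $n$-subset. With $h=\lfloor d/2\rfloor+1$, the probability of finding at least $h$ supply subgames is at most

$$
\binom dh\Bigl(\frac nm\Bigr)^h\le2^d\,16^{-d/2}=2^{-d}.
$$

Some fixed order therefore has departure probability at most $2^{-d}$. In that game, $X_i\le2^{-d-1}$ for every $i$. This bounds both the gain and the quantity in (1). $\square$

### A.4. Proof of Theorem 4.6

Fix a rational $\theta\in[12\varepsilon,13\varepsilon]$ and a hidden vector $s\in\{\pm1\}^d$. Each supply subgame has a label $(a,\xi)\in[d]\times\{\pm1\}$. This label occurs with frequency $(1+\theta\xi s_a)/(2d)$ among supply subgames. These frequencies can be realized exactly for arbitrarily large $m$. Spend subgames share one further label.

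Besides stay, which we write as $\tau=0$, the subgame labelled $(a,\xi)$ has two actions $\tau=\pm1$, with

$$
z=(\xi-\theta\tau)e_a.
$$

Playing $\tau=s_a$ gives $v=0$, so (5) applies.

*A successful method predicts $s$.* Its loss is $(1-1/L)(1-w)/2\le\varepsilon$, so $1-w\le4\varepsilon$. Since $\eta\le\Gamma/2$, inequality (4) gives

$$
2\|v\|_1+(1-u)\le\tfrac32(1-w)\le6\varepsilon.
$$

Let $\chi$ be the average of $\mathbb E[\tau s_a]$ over supply subgames. The average of $\xi s_a$ is $\theta$, so

$$
\|v\|_1\ge\langle s,v\rangle\ge\theta-(1-u)-\theta\chi.
$$

Thus $\theta(1-\chi)\le6\varepsilon\le\theta/2$. We conclude that $\chi\ge\frac12$ for every $s$ and every placement of the labels.

*Prediction requires many probes.* Choose $s$ and the placement uniformly, and start the method at a uniformly random supply subgame, with label $(a,\xi)$. Pad it to read exactly $n$ distinct subgames. By symmetry of the placement, the later labels are a sample without replacement, and the law of $\tau$ given the label sequence does not depend on $s$.

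Condition on $a$ and on all coordinates of $s$ except $s_a$. The sign $s_a$ remains uniform. Since $|\tau|\le1$, the conditional mean of $\tau s_a$ is at most the total variation distance between the laws of the label sequence under $s_a=1$ and $s_a=-1$.

As $m\to\infty$ with $n$ fixed, these laws converge to product laws $P_+$ and $P_-$. Each later label has first entry $a$ with probability $1/(dL)$, so

$$
\mathrm{KL}(P_+\|P_-)=\Bigl(1+\frac{n-1}{dL}\Bigr)\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2\Bigl(1+\frac n{dL}\Bigr).
$$

Averaging over the conditioning and applying Pinsker's inequality gives $\frac12\le\sqrt{\mathrm{KL}/2}$. Hence $1+n/(dL)\ge1/(6\theta^2)$. Since $\theta\le0.26$,

$$
n\ge\frac{dL}{12\theta^2}\ge\frac{cN(k,\delta+\eta)}{\varepsilon^2}.\qquad\square
$$

### A.5. Proof of Theorem 4.7

*Safety.* When $j\sim q$, the pool is i.i.d. from $q$ and is independent of $T$. The method's refinement is $y_j=\mathbb E[y^T\mid j_T=j]$. By concavity,

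$$
X(y)\ge\mathbb E\,x_{j_T}(y^T)=\mathbb E\,\bar x\ge-b-\eta.\tag{6}
$$

By (1), the method is $\eta$-safe. Equation (6) also shows that its gain is at least the expected value of (3).

*A feasible point.* Put $\gamma=\delta+\eta$ and $\varepsilon'=\varepsilon/4$. Let $y^*$ attain $\mathrm{OPT}_\eta$, and let $y^\circ$ satisfy $b+X(y^\circ)\ge\delta$. Apply Lemma 4.8 to

$$
Z_t=\bigl(x_{j_t}(y^*_{j_t}),\,x_{j_t}(y^\circ_{j_t})\bigr)\in[-1,1]^{2k}.
$$

Since $N(2k,\gamma)\le2N(k,\gamma)$, we obtain weights $\omega_t\in[1-\varepsilon',1+\varepsilon']$ whose error $\rho$ satisfies $\mathbb E\rho\le\varepsilon'\gamma$. Put $\alpha=\rho/\gamma$, so that $\mathbb E\alpha\le\varepsilon'$.

Suppose $\alpha\le1$. In copy $t$, play $(1-\alpha)y^*_{j_t}+\alpha y^\circ_{j_t}$ with probability $\omega_t/(1+\varepsilon')$, and play the blueprint otherwise. Concavity gives

$$
(1+\varepsilon')\bar x\ge(1-\alpha)X(y^*)+\alpha X(y^\circ)-\rho.\tag{7}
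$$

The right side is at least $-(b+\eta)+\alpha\gamma-\rho=-(b+\eta)$. Since $b+\eta\ge0$, this point is feasible for (3).

*(a)* All gains lie in $[-1,1]$, and $\rho\le\alpha$. By (7), the value of (3) is at least $\mathrm{OPT}_\eta-3\alpha-\varepsilon'$. When $\alpha>1$, the blueprint gives the same bound. Taking expectations proves (a).

*(b)* Here $X(y^\circ)\ge\delta=\gamma$. So (7) shows that the value of (3) is at least $(1-\alpha)\mathrm{OPT}_0/(1+\varepsilon')$, and the blueprint again covers $\alpha>1$. The gain against $\hat p$ is therefore at least $(1-\varepsilon)\mathrm{OPT}_0$. By (6) we have $X(y)\ge0$, so $\langle p,X(y)\rangle\ge(1-\nu)\langle\hat p,X(y)\rangle$.

*(c)* In copy $t$, play $y^\circ_{j_t}$ with probability $\omega_t/(1+\varepsilon')$ and the blueprint otherwise. Then $b+\bar x\ge(\delta-\rho)/(1+\varepsilon')$. If $\rho>\delta$, use the blueprint throughout, which satisfies the same bound. The expected optimal value is thus at least $(1-\varepsilon)\delta$. The inequality $X(y)\ge\mathbb E\bar x$ and (1) finish the proof. $\square$

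### A.6. Proof of Lemma 4.8

For $A\in[-1,1]^{k\times n}$, $z\in\mathbb R^n$ and $s>0$, define

$$
f_A(z,s)=\min_{\|u\|_\infty\le s}\|A(z-u)\|_\infty=\max_{\|\lambda\|_1\le1}\bigl[\langle A^\top\lambda,z\rangle-s\|A^\top\lambda\|_1\bigr].
$$

The equality is the minimax theorem. The function $f_A$ is convex in $z$ and positively homogeneous in $(z,s)$. Let $\Psi(n,s)=\sup_A\mathbb Ef_A(g,s)$, with $\Psi(0,s)=0$. We first prove

$$
\Psi(n,s)\le60\,D_k(s^2n)/s.\tag{8}
$$

**Step 1: a recursion.** Fix $A$ and $R\ge0$. Let $K=\{z:\|Az\|_\infty\le R\}$, and let $\Pi$ be the Euclidean projection onto $K$. Define

$$
v(g)=g-\Pi g,\qquad h(g)_t=\operatorname{sign}(v_t)\max\{|v_t|-s/2,\,0\}.
$$

We have $g=\Pi g+(v-h)+h$ and $\|v-h\|_\infty\le s/2$. Therefore

$$
f_A(g,s)\le R+f_A(h(g),s/2).
$$

Since $K$ is convex and symmetric, $v$ is odd and 1-Lipschitz. So is $h$, and in particular $\mathbb Eh(g)=0$. The support $U$ of $h(g)$ satisfies $|U|\le4\,\mathrm{dist}(g,K)^2/s^2$.

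The gradient of a Lipschitz function vanishes almost everywhere on its zero set. So, almost surely, the Jacobian $J$ of $h$ has zero rows outside $U$ and operator norm at most 1. Hence $JJ^\top\preceq P_U$, where $P_U$ is the coordinate projection onto $U$.

Given $g$, we can therefore add an independent centered Gaussian to $Jg'$ and obtain a standard Gaussian vector on the coordinates $U$. By Jensen's inequality, this can only increase the expectation of a convex function. Apply (F4), and then restrict $u$ to the coordinates $U$. This gives

$$
\mathbb Ef_A(g,s)\le R+\frac\pi2\,\mathbb Ef_A(Jg',s/\pi)\le R+\frac\pi2\,\mathbb E\,\Psi(|U|,s/\pi).\tag{9}
$$

**Step 2: solving the recursion.** Let $H(t)=\sqrt{t\log(e+k/t)}$, with $H(0)=0$. This function is increasing and concave. Put

$$
M=\sup_{n\ge1,\ s>0}\frac{s\,\Psi(n,s)}{H(s^2n)}.
$$

This is finite, because $\Psi(n,s)\le\sqrt{2n\log(2k)}$ and $H(t)\ge\sqrt t$. Combining (9) with the bound on $|U|$, the inequality $4/\pi^2\le1$ and Jensen's inequality gives

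$$
s\,\mathbb Ef_A(g,s)\le sR+\frac{\pi^2}2\,M\,H\bigl(\mathbb E\,\mathrm{dist}(g,K)^2\bigr).\tag{10}
$$

Write $t=s^2n$ and $a=10^{-3}$. Choose

$$
p=\frac1{2+4k/(at)},\qquad R=\sqrt{2n\log(1/p)}.
$$

Each row of $A$ has Euclidean norm at most $\sqrt n$, so each slab defining $K$ has measure at least $1-p\ge e^{-2p}$. By (F2) and (F3),

$$
\mathbb E\,\mathrm{dist}(g,K)^2\le4pk\le at.
$$

Furthermore $sR\le5H(t)$, and $H(at)\le\sqrt{a\log(e/a)}\,H(t)\le H(t)/\pi^2$. Substituting into (10) and taking the supremum gives $M\le5+M/2$. Thus $M\le10$.

For $t\le k$, this proves (8), since $H(t)\le2D_k(t)$ there. For $t>k$, apply (10) with $R=0$. Then $K=\ker A$, and $\mathbb E\,\mathrm{dist}(g,K)^2=\operatorname{rank}A\le k$. We obtain $s\Psi(n,s)\le5\pi^2H(k)\le60\sqrt k$, which completes (8).

**Step 3: from Gaussians to samples.** Let $\rho$ be the minimum in the lemma, and write $a_t=\langle\lambda,Z_t\rangle$. All maxima below are over $\|\lambda\|_1\le1$. By the minimax theorem,

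$$
n\rho=\max_\lambda\sum_t\bigl[a_t-\mathbb Ea_t-\varepsilon|a_t|\bigr].
$$

With $\phi(x)=x-\frac\varepsilon2|x|$, each summand equals

$$
\phi(a_t)-\mathbb E\phi(a_t)-\tfrac\varepsilon2\bigl(|a_t|+\mathbb E|a_t|\bigr).
$$

By Jensen's inequality, replacing the expectations with independent copies $Z_t'$ can only increase the expected maximum. Now swap each pair $(Z_t,Z_t')$ at random. The last term is invariant under the swap, so splitting the maximum gives

$$
n\,\mathbb E\rho\le2\,\mathbb E\max_\lambda\sum_t\bigl[\zeta_t\phi(a_t)-\tfrac\varepsilon2|a_t|\bigr].
$$

The Lipschitz constant of $\phi$ is at most $\frac32\le2\sqrt{2/\pi}$. Apply (F1) with the latter constant. Then write $\zeta_t=\operatorname{sign}(g_t)$, and use $\mathbb E[g_t\mid\zeta_t]=\sqrt{2/\pi}\,\zeta_t$ with Jensen's inequality. This yields

$$
n\,\mathbb E\rho\le2\,\mathbb E\max_\lambda\sum_t\bigl[2g_ta_t-\tfrac\varepsilon2|a_t|\bigr]\le4\Psi(n,\varepsilon/4).
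$$

Since $D_k$ is nondecreasing, (8) proves the first claim.

For the second, let $N=N(k,\gamma)$. If $k\gamma^2\le1$, then $N\ge k$ and $D_k(N)/N=\gamma$. Otherwise $\gamma^{-2}\le N\le k$, and

$$
\frac{D_k(N)^2}{N^2}=\frac{\log(ek/N)}N\le\frac{\log(ek\gamma^2)}N=\gamma^2.
$$

The ratio $D_k(t)/\sqrt t$ is nonincreasing. So for $t=\varepsilon^2n\ge C'N$ with $C'\ge\max\{1,C^2\}$,

$$
\mathbb E\rho\le C\varepsilon\,\frac{D_k(t)}t\le C\varepsilon\gamma\sqrt{N/t}\le\varepsilon\gamma.\qquad\square
$$
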